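# On the local optimality of feasible limit points of a noisy augmented Lagrangian method with analytic data and bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential optimality conditions describe the limit points of penalty-type methods without constraint qualifications. However, they accept points that are not minimizers, and these points depend on how the feasible set is written. We study a safeguarded augmented Lagrangian method whose subproblems are handled by gradient steps with Gaussian noise. After $j$ steps in dimension $n$, the penalty parameter has order $j^b$, where $b$ is a small multiple of $1/n$. The temperature of the noise decays faster than $1/\ln j$ and more slowly than every negative power of $j$. For problems with analytic data we prove that, almost surely, a bounded run either stalls at a positive local minimum value of the infeasibility or approaches a compact connected set of *local minimizers*. No constraint qualification, second-order condition or genericity is assumed. Polynomial examples show that the conclusion fails at both ends of the temperature range, and that the order $1/n$ of $b$ cannot be improved.

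**Keywords:** Nonlinear programming, Sequential optimality conditions, Augmented Lagrangian methods, Langevin dynamics

**AMS Classification:** 90C30, 90C46, 65K05, 60J20

# 1 Introduction

This work shows that a suitable amount of Gaussian noise changes the nature of the limit points of an augmented Lagrangian method with slowly increasing penalty. For analytic problems, the feasible limit points of a bounded run are almost surely local minimizers, however degenerate the constraints may be.

Without constraint qualifications (CQs), convergence theory is usually expressed through sequential optimality conditions (SOCs), such as the approximate Karush-Kuhn-Tucker conditions [2] and their complementary version, CAKKT [6]. Prado, Santos and Simões [23] used desingularization to prove that penalty, barrier and restoration methods all reach CAKKT points when the constraints are analytic. Their motivation is that a stronger condition gives a limit point a better chance of being a local minimizer.

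This leaves open whether a method of the same kind can guarantee local minimality itself. The weakest CQs attached to the usual SOCs are still stronger than Abadie's [5]. The analyses tailored to augmented Lagrangians conclude stationarity [3, 18]. Second-order conditions [4] do not close the gap, since even exact local minimizers of penalty or barrier functions may converge to a non-minimizer [7, 15]. In Example 2.1 below this happens although the feasible set is a line and the objective is strictly monotone along it.

Our starting point is that the estimate behind CAKKT also bounds the *depth* of these spurious wells by a negative power of the penalty parameter. The wells around true minimizers keep a fixed depth. Noise can therefore be tuned to leave the former and remain in the latter, and the tuning needs no information about the problem beyond its dimension. The feasible sets that attract the resulting method depend only on the feasible region and on the objective restricted to it.

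Noise is known to avoid nondegenerate saddle points [22], and to lead subgradient methods to local minimizers of generic Clarke regular semialgebraic problems [11]. Without regularity, stochastic subgradient methods can be attracted to non-minimizers [20]. The closest methods to ours come from simulated annealing [13, 16, 17], which gives convergence in probability to global minimizers under logarithmic cooling. Cooling below the critical rate is studied in [21], and growing penalties on finite state spaces in [14]. The escape of noisy gradient methods from shallow wells is the theme of [26], and Langevin dynamics along analytic zero sets is studied in [19]. Here the potential becomes infinitely stiff around an arbitrarily singular set, the multiplier estimates may change freely within a compact set, and the conclusion is almost sure. We borrow the path argument for spectral estimates from [17] and a reversible kernel from [25].

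The result concerns what a plain gradient method converges to, and makes no claim of efficiency. Exhaustive random sampling finds even global minimizers [24], and finding a local minimizer is NP-hard already for quadratic programs [1].

Section 2 fixes the terminology. Section 3 states the method and the main theorem, which is proved in Section 4. Section 5 gives consequences and shows why the parameters must be restricted. Section 6 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, and $v_+$ is the componentwise positive part of $v$.
- $\operatorname{dist}(x,S)$ is the distance from $x$ to $S$, and $\partial K$ is the boundary of $K$.
- $C$ is a positive deterministic constant, independent of the iteration counters, that may change from line to line.

# 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad h(x)=0, \tag{1}$$

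where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ are real analytic. Its feasible set is $\Omega$. The infeasibility measure and the augmented Lagrangian [9] are

$$P(x)=\tfrac12\left(\|h(x)\|^2+\|c(x)_+\|^2\right),$$

$$L_\rho(x,\bar\mu,\bar\lambda)=f(x)+\frac\rho2\left(\|h(x)+\bar\lambda/\rho\|^2+\|(c(x)+\bar\mu/\rho)_+\|^2\right).$$

A feasible $x^*$ is a *CAKKT point* [6] if there are $x^k\to x^*$, $\mu^k\ge0$ and $\lambda^k$ such that the gradient of the Lagrangian and all the products $\mu_i^kc_i(x^k)$ and $\lambda_j^kh_j(x^k)$ tend to zero.

**Example 2.1.** Let $f(x)=x_1+x_2/10$ and $h(x)=x_1(x_1^2+x_2^2)$, so that $\Omega$ is the line $x_1=0$. With $r=(2/\rho)^{1/5}$,

$$(f+\rho P)(rz)=rG(z),\qquad G(z)=z_1+z_2/10+z_1^2\|z\|^4.$$

We have $G>-1/4$ on the circle $\|z\|=2$, and $G(-1/2,0)<-1/4$. Hence $G$ has a local minimizer $z^*$. The points $rz^*$ are local minimizers of $f+\rho P$, and they tend to the origin with $\rho h^2=O(r)$. So the origin is a CAKKT point, although $f$ has nonzero slope along $\Omega$. With the description $x_1=0$ of the same set, there are no CAKKT points.

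The next notion does not depend on the description of $\Omega$.

**Definition 2.1** (Strictly minimizing set)**.** *A nonempty compact connected set $S\subset\Omega$ is* strictly minimizing *if $f$ has a constant value $f(S)$ on $S$, and $f(x)>f(S)$ for all $x\in\Omega\setminus S$ in some neighborhood of $S$.*

Every point of such a set is a local minimizer of (1). The strictly minimizing singletons are the strict local minimizers.

We call a set or function *tame* if it is globally subanalytic, and use the following facts.

**(F1)** Semialgebraic sets and restrictions of analytic functions to compact cubes are tame. Sets defined from tame sets by first-order formulas are tame. A tame set has finitely many connected components, each tame and path-connected [12].

**(F2)** If $g$ is tame and $C^1$ near a critical point $\bar x$, then $|g-g(\bar x)|^\theta\le C\|\nabla g\|$ near $\bar x$, for some $\theta\in[1/2,1)$ [10, Thm. 3.1].

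**(F3)** If $g\ge0$ is tame and continuous on a compact tame set and has zero set $Z\ne\emptyset$, then $\operatorname{dist}(\cdot,Z)\le Cg^\kappa$ on that set, for some $\kappa\in(0,1]$ [8, Thm. 6.4].

# 3 The noisy method and the main result

Choose $a\in(1/2,1)$, $b>0$ and a deterministic sequence $\beta_k\ge1$ of inverse temperatures. Put

$$\gamma_k=2^{-ak},\qquad \rho_k=2^{bk},\qquad \sigma_k=\sqrt{2\gamma_k/\beta_k},\qquad \epsilon_k=k/\beta_k .$$

**Algorithm 1.** Let $x^0\in\mathbb R^n$ and a nonempty compact set $\mathcal B\subset\mathbb R^p_+\times\mathbb R^q$ be given. For $k=1,2,\dots$:

1. Choose $(\bar\mu^k,\bar\lambda^k)\in\mathcal B$ as any measurable function of the past, and set $L_k=L_{\rho_k}(\cdot,\bar\mu^k,\bar\lambda^k)$.
2. Starting from $y^{k,0}=x^{k-1}$, compute
$$y^{k,j+1}=y^{k,j}-\gamma_k\left(\nabla L_k(y^{k,j})+\zeta^{k,j}\right)+\sigma_k\xi^{k,j},\qquad 0\le j<2^k .$$
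3. Set $x^k=y^{k,2^k}$.

The vector $\zeta^{k,j}$ is an optional gradient error. It has zero mean given the past, and $\|\zeta^{k,j}\|\le\rho_k\,e(y^{k,j})$ for a fixed locally bounded function $e$. The vector $\xi^{k,j}$ is standard Gaussian, independent of the past and of $\zeta^{k,j}$ jointly. By *the iterates* we mean all the points $y^{k,j}$, in their natural order. Step 1 covers both the usual safeguarded update and the quadratic penalty method.

We impose two conditions on the parameters:

$$b\le\frac{\min\{1-a,\ a-1/2\}}{7n}, \tag{2}$$

$$\lim_{k\to\infty}\frac{\beta_k}{k}=\infty\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\ln\beta_k}{k}=0. \tag{3}$$

For instance, one may take $a=3/4$, $b=1/(28n)$ and $\beta_k=k^2$.

**Theorem 3.1** (**Main Theorem**). *Assume that the data of problem* (1) *are analytic and that* (2) *and* (3) *hold. With probability one, if the iterates of Algorithm 1 are bounded, then one of the following occurs.*

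(i) *The distance from the iterates to some strictly minimizing set $S$ tends to zero. In particular, every limit point is a local minimizer of* (1)*. Moreover, for some $\kappa>0$,*
$$f(x^k)\le f(S)+O(\epsilon_k),\qquad P(x^k)=O(1/\rho_k),\qquad \operatorname{dist}(x^k,S)=O(\epsilon_k^\kappa).$$

(ii) *Along the iterates, $P$ converges to its value at one of its infeasible local minimizers.*

*Conversely, for every strictly minimizing set $S$, case* (i) *occurs for that set with positive probability.*

Thus, almost surely, a bounded run with one feasible limit point has only local minimizers as limit points.

# 4 Shallow wells, reversible chains and the proof of the main result

Fix an integer $R\ge1$ and the cubes $K_0=[-R,R]^n$ and $K=[-R-1,R+1]^n$. Constants may depend on $R$, but not on the multipliers chosen in $\mathcal B$.

Write $L_k=f+\rho_kP+g_k$. The vectors $(h+\bar\lambda^k/\rho_k,(c+\bar\mu^k/\rho_k)_+)$ and $(h,c_+)$ differ by at most $C/\rho_k$. Hence, on $K$,

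$$\|\nabla g_k\|\le C,\qquad |g_k|\le C\left(\sqrt P+1/\rho_k\right),\qquad |g_k|\le \tfrac12\rho_kP+C/\rho_k. \tag{4}$$

Also, $\nabla L_k$ is bounded by $C\rho_k$ and is $C\rho_k$-Lipschitz on $K$.

The first result says that spurious wells are shallow.

**Theorem 4.1.** *The cube $K$ contains finitely many strictly minimizing sets, and they are pairwise disjoint. Let $A$ be the union of these sets, of $\partial K$, and of the set of infeasible local minimizers of $P$ that lie in $K$. There is $\alpha\in(0,1]$ such that, for every $k$, each $x\in K$ is joined to $A$ by a continuous path in $K$ along which*

$$L_k\le L_k(x)+C\rho_k^{-\alpha}.$$

*Proof.* Each local minimum value of (1) is the minimum of $f$ over the intersection of $\Omega$ with a closed ball of rational center and radius. So these values form a countable set. Those attained in $K$ form a tame set, which is therefore finite. A strictly minimizing set $S\subset K$ is a connected component of $\Omega\cap K\cap\{f\le f(S)\}$. The first assertion follows from (F1).

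Let $V$ consist of $0$ and the values of $P$ at its critical points in $K$. By (F2) and compactness, $V$ is finite and, for some $\theta\in[1/2,1)$,

$$\operatorname{dist}(P(x),V)^\theta\le C\|\nabla P(x)\|\qquad\text{for all }x\in K. \tag{5}$$

Set $\alpha=(1-\theta)/\theta$ and $\rho=\rho_k$.

Call a solution of $\dot z=-\nabla P(z)$, stopped when it reaches $\partial K$, an *arc*. A nonconstant arc can be parametrized by $s=P(z)$, and by (5) its length element is at most $C\operatorname{dist}(s,V)^{-\theta}|ds|$. This is integrable, as in Łojasiewicz's classical argument. So every arc ends on $\partial K$ or converges to a critical point of $P$. Along an arc, (4) gives

$$\frac{d}{dt}L_k(z)\le\left(C-\rho\|\nabla P(z)\|\right)\|\dot z\| .$$

By (5), the right-hand side is positive only when $\operatorname{dist}(P(z),V)\le C\rho^{-1/\theta}$. The total increase of $L_k$ along an arc is therefore at most

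$$C\int_0^{C\rho^{-1/\theta}}s^{-\theta}\,ds\le C\rho^{-\alpha}.$$

Follow the arc from $x$. Suppose it ends at an interior point of $K$ that is not a local minimizer of $P$. Move along a segment in $K$ of length at most $\rho^{-2}$ to a point where $P$ is smaller, and follow a new arc. The segment increases $L_k$ by at most $C/\rho$. The critical values reached in this way decrease strictly. After at most $|V|+1$ arcs we arrive at $\partial K$ or at a local minimizer $z$ of $P$. Only the case $z\in\Omega$ remains.

Let $Z$ be the component of $\Omega\cap K\cap\{f\le f(z)\}$ that contains $z$. It is compact and path-connected, and $L_k\le L_k(z)+C/\rho$ on $Z$ by (4). It suffices to show that $Z$ meets $A$, so suppose that $Z$ misses $\partial K$. Let $v=\min_Zf$, and let $S$ be a component of $Z\cap\{f=v\}$. Then $S$ is one of the finitely many components of the compact set $\Omega\cap K\cap\{f\le v\}$, and it lies in the interior of $K$. Hence $S$ is strictly minimizing. □

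The next result describes one outer iteration. Let $J$ be the first index $j$ with $y^{k,j}\notin K_0$, and let $J=2^k$ if there is none.

**Proposition 4.1.** *Assume* (2)*, and that $\beta_k\le\rho_k$ for large $k$. Let $A\subset K$ be any fixed set such that, for large $k$, each $x\in K$ is joined to $A$ by a continuous path in $K$ along which*

$$\beta_k\left(L_k-L_k(x)\right)\le\ln\rho_k. \tag{6}$$

*Then there is a summable sequence $\pi_k$ such that, for large $k$ and given any past with $x^{k-1}\in K_0$, the following hold with probability at least $1-\pi_k$:*

(a) $\|y^{k,j+1}-y^{k,j}\|\le1/k$ *for all* $j<J$;

(b) $L_k(y^{k,j})\le L_k(y^{k,i})+(n+3)\epsilon_k$ *for all* $i\le j\le J$;

(c) *if no $y^{k,j}$ leaves $K_0$, then one of them is within distance $C/(\beta_k\rho_k)$ of $A$.*

*If $A$ is a single point and $D\subset K$ is a Borel set, then the conditional probability that no $y^{k,j}$ leaves $K_0$ and $x^k\in D$ is at most*

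$$\pi_k+C\,\frac{\int_De^{-\beta_kL_k}}{\int_Ke^{-\beta_kL_k}}. \tag{7}$$

*Proof.* We proceed in four stages: 1) define a reversible chain and prove (a) and (b) for it; 2) establish a spectral estimate; 3) deduce (c) and (7) for that chain; 4) compare it with the algorithm.

Drop the index $k$ and put $N=2^k$, $U=\beta L_k$ and $H=\beta\rho\le\rho^2$. On $K$, both $U$ and $\nabla U$ are $CH$-Lipschitz. By (2), $(\sigma H)^2\le2\gamma\rho^3\to0$. So, for large $k$,

$$|U(x)-U(y)|\le\|x-y\|/\sigma\qquad\text{for all }x,y\in K. \tag{8}$$

*Stage 1.* Let $\varphi$ be the centered Gaussian density with covariance $\sigma^2I$. For $x,y\in K$, define

$$w(x,y)=e^{-(U(x)+U(y))/2}\varphi(y-x),\qquad m(x)=\int_Kw(x,y)\,dy,\qquad T(x,y)=\frac{w(x,y)}{m(x)}.$$

Let $Y_0=x^{k-1},Y_1,\dots,Y_N$ be the Markov chain on $K$ with transition density $T$. Since $w$ is symmetric, the measure $m(x)\,dx$, also denoted by $m$, is reversible and invariant.

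The cube $K$ contains an orthant of the ball of radius $\sigma$ about each of its points. Together with (8), this gives

$$C^{-1}e^{-U}\le m\le Ce^{-U},\qquad T(x,y)\le C\varphi(y-x)e^{\|y-x\|/(2\sigma)}. \tag{9}$$

Hence a given step is longer than $1/k$ with probability at most $Ce^{-1/(k\sigma)}$. Since $\sigma\le2^{1-k/4}$, a union bound proves (a) for $Y$.

By (8) and (9), $T(x,y)\le C\sigma^{-n}e^{U(x)}m(y)$. As $m$ is invariant, the $j$-step densities obey the same bound:

$$T_j(x,y)\le C\sigma^{-n}e^{U(x)}m(y)\qquad\text{for all }j\ge1. \tag{10}$$

So, for $i<j$, the event $U(Y_j)>U(Y_i)+(n+3)k$ has probability at most $C\sigma^{-n}e^{-(n+3)k}$. There are at most $4^k$ such pairs, and $\sigma^{-1}\le2^k$. Thus (b) fails for $Y$ with probability at most $Ce^{-k}$.

*Stage 2.* Split $K$ into $\ell^n$ equal closed cubes, where $\ell=\lceil H\rceil$. Their side $r$ has order $1/H$, so $\sigma\le r$ for large $k$. Write $u_Q$ for the Lebesgue average of a function $u$ over a cube $Q$, and set

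$$\mathcal E(u)=\frac12\iint_{K\times K}(u(x)-u(y))^2w(x,y)\,dx\,dy .$$

Let $\mathcal Q$ be any family of these cubes that covers $A$. We claim that every $u\in L^2(m)$ with $u_Q=0$ for all $Q\in\mathcal Q$ satisfies

$$\tau\int_Ku^2\,dm\le\mathcal E(u),\qquad\text{where }\tau=\gamma\rho^{2-6n}/C. \tag{11}$$

Let $Q$ and $Q'$ be intersecting cubes, possibly equal, and let $W$ be the convex hull of their union. For $x,y\in W$, cut the segment $[x,y]$ into $M=\lceil2\sqrt n\,r/\sigma\rceil$ equal pieces. Each has length at most $\sigma$. The linear map that sends $(x,y)$ to the endpoints of a given piece has determinant $M^{-n}$. The Cauchy-Schwarz inequality therefore gives

$$\iint_{W\times W}(u(x)-u(y))^2\le M^{n+2}\iint_{W\times W,\ \|x-y\|\le\sigma}(u(x)-u(y))^2\le Cr^{n+2}\sigma^{-2}e^{\max_WU}\mathcal E(u).$$

By Jensen's inequality,

$$\int_Q(u-u_Q)^2\,dx+r^n(u_Q-u_{Q'})^2\le Cr^2\sigma^{-2}e^{\max_WU}\mathcal E(u). \tag{12}$$

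Now fix a cube $Q$, a point $x\in Q$ and a path from $x$ as in (6). Among the cubes that meet the path there is a chain from $Q$ to a member of $\mathcal Q$, with at most $\ell^n$ terms, in which consecutive cubes intersect. The function $U$ varies by at most $C$ on each corresponding set $W$, so $\max_WU\le U(x)+\ln\rho+C$.

We bound $|u_Q|$ by summing the differences of averages along the chain. Since $m\le Ce^{-U(x)}$ on $Q$, (12) yields

$$\int_Qu^2\,dm\le C\ell^{2n}r^2\sigma^{-2}\rho\,\mathcal E(u).$$

Summing over the $\ell^n$ cubes gives $\int_Ku^2\,dm\le CH^{3n-1}\gamma^{-1}\mathcal E(u)$, which implies (11).

*Stage 3.* The transition operator $T$ is self-adjoint on $L^2(m)$. It is positive semidefinite because the Gaussian kernel is, and $\mathcal E(u)=\langle u,u-Tu\rangle_{L^2(m)}$.

Let $\mathcal Q$ consist of all cubes that meet $A$, and let $A'$ be their union. By (11), the compression of $T$ to the functions vanishing on $A'$ has norm at most $1-\tau$. Using (10) for the first step, the probability that $Y_1,\dots,Y_N$ all avoid $A'$ is at most

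$$C\sigma^{-n}e^{U(Y_0)}m(K)(1-\tau)^{N-1}\le\exp\left(C\rho^2-\rho^3/C\right). \tag{13}$$

Here we used $e^{U(Y_0)}m(K)\le e^{CH}$, and $N\gamma\ge\rho^{7n}$, which follows from (2). The bound is summable in $k$, so (c) holds for $Y$.

If $A$ is a point, let $\mathcal Q$ consist of one cube $Q$ containing it. Applying (11) to $u-u_Q$ shows that $T$ has norm at most $1-\tau$ on the orthogonal complement of the constants. The probability that $Y_N\in D$ then exceeds $m(D)/m(K)$ by at most the quantity in (13). With (9), this proves (7) for $Y$.

*Stage 4.* For $x\in K_0$, let $G(x,\cdot)$ be the density of $y=x-\frac12\sigma^2\nabla U(x)+\sigma\xi$, where $\xi$ is standard Gaussian. This is one step of the algorithm with $\zeta=0$. Completing the square gives $T(x,y)=G(x,y)\,\omega(y)/\mathbb E\omega$, where the expectation is taken under $G(x,\cdot)$ and

$$\omega(y)=\mathbf 1_K(y)\exp\left(-\tfrac12\left[U(y)-U(x)-\langle\nabla U(x),y-x\rangle\right]\right).$$

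We have $\|y-x\|\le\sigma(\|\xi\|+1)$. So $y\notin K$ with probability at most $C\sigma^4$, and for $y\in K$,

$$|\omega(y)-1|\le\exp\left(C\sigma^2H(\|\xi\|+1)^2\right)-1 .$$

Hence $\mathbb E(\omega-1)^2\le C(\sigma H)^4$. The $\chi^2$-divergence of $T(x,\cdot)$ from $G(x,\cdot)$ is therefore at most $C(\sigma H)^4$.

Given the previous iterates, an actual step of the algorithm replaces $\xi$ by $\xi+d$, where $d=-\gamma\zeta/\sigma$. The vector $d$ is independent of $\xi$, has mean zero, and satisfies $\|d\|\le C\sigma H\le1$. If $d'$ is an independent copy of $d$, the $\chi^2$-divergence of this step from $G(x,\cdot)$ equals

$$\mathbb Ee^{\langle d,d'\rangle}-1\le\mathbb E\langle d,d'\rangle^2\le C(\sigma H)^4 .$$

Stop all three processes when they first leave $K_0$. Relative entropy is bounded by $\chi^2$-divergence. By the chain rule for relative entropy and Pinsker's inequality, the stopped algorithm and the stopped chain $Y$ are each within total variation distance

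$$C\sqrt N(\sigma H)^2\le C\,2^{(1/2-a+3b)k}$$

of the stopped chain with kernel $G$. This is summable by (2). All the events in the statement depend only on the stopped path, so the estimates for $Y$ transfer to the algorithm. □

***Proof of Theorem 3.1.*** Fix $R$, and take $A$ and $\alpha$ from Theorem 4.1. We use only the following consequences of (3):

$$\epsilon_k\to0,\qquad\beta_k\le\rho_k^\alpha\quad\text{for large }k. \tag{14}$$

Then (6) holds for large $k$. By the Borel-Cantelli lemma, almost every run that eventually stays in $K_0$ satisfies (a)–(c) for all large $k$. Consider such a run. By (b) and (4), for large $k$,

$$P(y^{k,j})\le P(y^{k,i})+C/\rho_k\qquad\text{for all }i\le j\le J. \tag{15}$$

Let $S\subset K$ be strictly minimizing, with value $v$. Choose $\delta\in(0,1/2]$ so small that $f>v$ at all points of $\Omega\setminus S$ within $2\delta$ of $S$, and that $A\setminus(S\cup\partial K)$ has no point within $2\delta$ of $S$. The latter is possible because the strictly minimizing sets in $K$ are finitely many and disjoint, and because $V$ is finite.

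On $\mathcal N=\{x\in K:\operatorname{dist}(x,S)\le\delta\}$, the function $(f-v)_++P$ vanishes exactly on $S$. Suppose $x\in\mathcal N$ and $L_k(x)\le v+\eta$, with $0\le\eta\le1$. Then (4) and (F3) give

$$f(x)\le v+\eta+C/\rho_k,\qquad P(x)\le C/\rho_k,\qquad\operatorname{dist}(x,S)\le C(\eta+1/\rho_k)^\kappa. \tag{16}$$

For small $\eta$ and large $k$, the last bound is less than $\delta/2$. By (a), iterates that start in $\mathcal N$ and keep $L_k\le v+\eta$ then stay within $\delta/2$ of $S$.

Say that outer iteration $k$ *visits* $S$ if one of its iterates is within the distance $C/(\beta_k\rho_k)$ of $S$ that appears in (c). Suppose this happens for a large $k$. At that iterate $L_k\le v+C/\beta_k$. By (b), the rest of the outer iteration has $L_k\le v+C\epsilon_k$, and so stays in $\mathcal N$. Since $1/\rho_k\le\epsilon_k$, (16) shows that $x^k$ satisfies the estimates in (i).

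It follows that $|f(x^k)-v|\le C\epsilon_k^\kappa$. By (4), also $\rho_kP(x^k)\le C\epsilon_k^\kappa$. As $\rho_{k+1}\le2\rho_k$, another use of (4) gives

$$L_{k+1}(x^k)\le v+C\epsilon_k^\kappa,$$

whatever the new multipliers are. By (b), all of outer iteration $k+1$ has $L_{k+1}\le v+C(\epsilon_k^\kappa+\epsilon_{k+1})$, and so stays within $\delta/2$ of $S$. By (c), it comes close to $A$. Since $K_0$ is at distance one from $\partial K$, the choice of $\delta$ forces it to visit $S$.

By induction, every later outer iteration visits $S$, and (16) shows that the distance from all the iterates to $S$ tends to zero. This is case (i).

Otherwise, no late outer iteration visits a strictly minimizing set contained in $K$. By (c), each of them then comes within $o(1)$ of an infeasible local minimizer of $P$ in $K$. By (15) and $\sum_k1/\rho_k<\infty$, the values of $P$ converge along the iterates. Since $V$ is finite, case (ii) holds. Taking the union over $R$ proves the first assertion.

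For the converse, take $R$ so large that $K_0$ contains all points within distance one of $S$. Take $k_1$ large, with $\sum_{k>k_1}\pi_k<1$. The point $x^{k_1}$ has an everywhere positive density, so with positive probability it lies within $1/(\beta_{k_1}\rho_{k_1})$ of $S$. As long as (a)–(c) continue to hold, the induction above keeps the iterates up to index $J$ in $\mathcal N\subset K_0$, so none leaves $K_0$. The conditional probability that (a)–(c) ever fail is less than one. □

**Discussion** At a stationary point of $L_k$ near $\Omega$, (4) and (5) give $\rho_kP\le C\rho_k^{-\alpha}$. This is the asymptotic complementarity that [6] obtains from a Łojasiewicz inequality and [23] from desingularization. Theorem 4.1 is an integrated form of the same estimate. Analyticity enters only through (F1)–(F3) and the Lipschitz bounds. Hence the proof also covers data that are tame on compact cubes and have locally Lipschitz gradients.

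# 5 Algorithmic consequences and limits on the parameters

In case (i) of Theorem 3.1, the limit points inherit every necessary optimality condition. They are KKT points under Guignard's CQ, the weakest one. For programs with complementarity constraints, they admit no descent direction in the Bouligand tangent cone. Under linear independence of the active gradients, they satisfy the second-order necessary condition on the whole critical cone.

A simple safeguard removes the boundedness assumption when $P$ has a suitable bounded level set. This is the case, for instance, when the constraints include a box.

**Corollary 5.1.** *Under the hypotheses of Theorem 3.1, suppose that $\{P\le P(x^0)+1\}\subset K_0$. Whenever an iterate leaves $K_0$, end the current outer iteration with $x^k=x^0$. Then, with probability one, there are finitely many such resets and* (i) *or* (ii) *holds. If $P$ has no infeasible local minimizers, then* (i) *holds with probability one.*

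*Proof.* Every $x^k$ lies in $K_0$, so almost surely (a)–(c) and (15) hold for all large $k$. After a sufficiently late reset, (15) keeps $P$ below $P(x^0)+1$ up to and including each index $J$. No further exit can occur, and the proof of Theorem 3.1 applies. □

**Corollary 5.2.** *Let the data of* (1) *be analytic, and assume* (2)*.*

1. *For almost every $d\in\mathbb R^n$, all strictly minimizing sets for the objective $f+\langle d,\cdot\rangle$ are singletons. For these objectives, case* (i) *means that the whole sequence converges to a strict local minimizer.*
2. *For every $R$ there is $\alpha>0$ with the following property. If $\beta_k=\rho_k^{\alpha'}$ with $0<\alpha'\le\alpha$, then* (i) *or* (ii) *holds for almost every run that eventually stays in $[-R,R]^n$. In case* (i)*, $\operatorname{dist}(x^k,S)$ decays at least like a negative power of the number of gradient evaluations.*

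*Proof.* For each rational closed ball $D$ that meets $\Omega$, the function $d\mapsto\min_{\Omega\cap D}(f+\langle d,\cdot\rangle)$ is concave. It is therefore differentiable almost everywhere, and at such $d$ the minimizer is unique. So, for almost every $d$, every local minimizer is strict. Connectedness gives the first claim.

For the second claim, (14) holds, $\epsilon_k=k2^{-\alpha'bk}$, and computing $x^k$ takes fewer than $2^{k+1}$ gradient evaluations. □

We now show that the restrictions on the parameters reflect actual failures of the method.

**Theorem 5.1.** *Run Algorithm 1 with zero multipliers and exact gradients. In each of the following cases there is a polynomial problem in $n$ variables for which, with positive probability, the iterates are bounded and $x^k$ converges to a feasible point that is not a local minimizer:*

(H1) *$n=2$, condition* (2) *holds, and $\beta_k/k$ is bounded;*

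(H2) *$n=1$, $b\le1$, and $\liminf_k(\ln\beta_k)/k>0$;*

(H3) *$n\ge8$, condition* (3) *holds, and $10/(n-7)<b\le1/4$.*

Call real numbers $\chi_0,\dots,\chi_{2^k-1}$ *moderate* if $|\chi_i+\dots+\chi_{j-1}|\le3\sqrt{k(j-i)}$ for all $i<j$. Independent standard Gaussians fail to be moderate with probability at most $2\cdot4^ke^{-9k/2}$, which is summable. We omit the index $k$ when it is fixed.

**Lemma 5.1.** *Let the $\chi_j$ be moderate, and let $D>0$, $\eta\ge0$ and $M\le2^k$. Suppose that, for all $j<M$, we have $s_{j+1}\le s_j+\eta$, and also $s_{j+1}\le s_j-\gamma D+\sigma\chi_j$ whenever $s_j>\ell$. Then*

$$s_M\le\max\{s_0-\gamma DM/2,\ \ell+\eta\}+9\epsilon_k/D .$$

*Proof.* Let $i\le M$ be the least index such that $s_i,\dots,s_{M-1}$ all exceed $\ell$. Either $i=0$ or $s_i\le\ell+\eta$. Sum the second inequality from $i$ to $M-1$, and use $3\sigma\sqrt{k(M-i)}\le\gamma D(M-i)/2+9\epsilon_k/D$. □

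***Proof of Theorem 5.1.*** In each case we start at a late outer iteration from a nonempty open set, which is reached with positive probability. It then suffices to bound the subsequent failure probabilities by a summable sequence.

*Case* (H1). Let $\beta_k\le Bk$ and $\delta=b\ln2/(40B)$. Consider

$$\min\ \delta x_2\quad\text{s.t.}\quad x_2^2-1\le0,\quad x_1(x_1^2+x_2^2)=0 .$$

Its only local minimizer is $(0,-1)$. Take $R=2$ and $A=\{0\}$. On $K$ we have $\beta|f|\le\frac3{40}\ln\rho$, and $P$ does not increase along segments towards the origin. So (6) holds.

By (a) and (b), $P$ increases by at most $Ck/\rho_k$ during outer iteration $k$. These increments are summable and $\{P\le1\}\subset K_0$. Hence a run started late in $\{P<1/2\}$ stays in $K_0$ as long as (a) and (b) hold.

Let $H=\beta\rho$ and $D=\{x\in K:\|x\|\ge1/k\}$. Integrating over the disc of radius $H^{-1/6}$ gives $\int_Ke^{-HP}\ge H^{-1/3}/C$. On $D$ we have $P\ge x_1^2/(2k^4)$, so $\int_De^{-HP}\le Ck^2H^{-1/2}$. The quotient in (7) is therefore at most

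$$Ck^2\rho^{3/20}H^{-1/6}\le Ck^2\rho^{-1/60}.$$

This is summable, so $x^k\to0$ with positive probability.

*Case* (H2). Consider $\min\,-x^2$ s.t. $x^s\le0$, with $s\ge3$ odd. Put $r=r_k=(2/(s\rho_k))^{1/(2s-2)}$, and choose $s$ so large that $\epsilon_k=o(r_k^2)$. For $x>0$,

$$-L_k'(x)=2x\left(1-(x/r)^{2s-2}\right).$$

This is at least $r/8$ on $[r/8,r/2]$ and at most $-r/8$ on $[2r,8r]$. With moderate noise, steps from $[r/8,8r]$ have length $o(r)$.

Apply Lemma 5.1 with $D=r/8$, both to $x$ with $\ell=2r$ and to $-x$ with $\ell=-r/2$, up to the first exit from $[r/8,8r]$. If $x^{k-1}\in[r/4,6r]$, no exit occurs. Since $2^k\gamma_k\to\infty$, we also get

$$x^k\in[r_k/4,\,3r_k]\subset[r_{k+1}/4,\,6r_{k+1}].$$

By induction the iterates converge to $0$, which maximizes the objective.

*Case* (H3). For $(t,u)\in\mathbb R\times\mathbb R^{n-1}$, consider

$$\min\ t+\tfrac12\|u\|^2\quad\text{s.t.}\quad-t\|u\|^2\le0 .$$

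The feasible set is $\{t\ge0\}\cup\{u=0\}$, so the origin is not a local minimizer. With $z=(-t)_+$,

$$\partial_tL_k=1-\rho z\|u\|^4,\qquad\nabla_uL_k=(1+2\rho z^2\|u\|^2)\,u .$$

Put $r=r_k=\rho_k^{-1/10}$ and $\psi=\|u\|^2-2z^2$, and define

$$\mathcal G_k=\{\psi\ge r^2,\ \|u\|\le1,\ -8r^3\le t\le1\}.$$

Write $\xi=(\xi_t,\xi_u)$. Suppose that, in each outer iteration, every coordinate of $\xi$ and the radial component $\chi=\langle\xi_u,u/\|u\|\rangle$ form moderate sequences. Since $b<a/2$ and $\beta_k=2^{o(k)}$, a step from $\mathcal G_k$ equals $\sigma\xi+o(\sigma/k)$ and has length $o(r^3)$.

Up to the first exit from $\mathcal G_k$, Lemma 5.1 applies to three quantities:

- to $-t$, with $\ell=r^3$ and $D=r^{-3}/2$, because $\rho z\|u\|^4\ge r^{-3}$ when $z>r^3$;
- to $t$, with $\ell=0$ and $D=1$;
- to $\|u\|$, with $\ell=\epsilon_k^{1/3}$ and $D=\ell/2$, because when $\|u\|>\ell$ the next norm is at most $(1-\gamma)\|u\|+\sigma\chi+C\gamma\epsilon_k/\ell$.

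Suppose an outer iteration starts with $-4r^3\le t\le1/2$ and $\|u\|\le1/2$. By the lemma, $t_+$ and $\|u\|$ exceed their initial values by at most $o(1)$, and the iterates can leave $\mathcal G_k$ only through $\psi<r^2$. If they do not leave, the outer iteration ends with $t_++\|u\|=o(1)$ and $t\ge-2r_k^3\ge-4r_{k+1}^3$. So the run converges to the origin unless $\psi$ falls below $r_k^2$ at some time. It remains to bound the probability of this event.

Direct calculation gives $\langle\nabla\psi,\nabla P\rangle=0$ and $\langle\nabla\psi,\nabla f\rangle=4z+2\|u\|^2$. Consider one step from $\mathcal G_k$, on the event $E=\{\max_i|\xi_i|\le3\sqrt k\}$, and let $\psi^+$ be the new value of $\psi$. If $\beta\|u\|^2>1$, then $\psi^+\ge1/(2\beta)$. Otherwise, since $\beta z=o(1)$,

$$\psi^+-\psi\ge\Delta:=\sigma\langle\nabla\psi,\xi\rangle+\sigma^2\left(\|\xi_u\|^2-2\xi_t^2-\tfrac32\right).$$

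Here $\Delta=o(\psi)$ and $\|\nabla\psi\|^2=(4+o(1))\psi$. As $E$ is symmetric,

$$\mathbb E[\Delta\mathbf 1_E]=\sigma^2\left(n-\tfrac92+o(1)\right),\qquad\mathbb E[\Delta^2\mathbf 1_E]\le(4+o(1))\sigma^2\psi .$$

Let $\nu=(n-7)/2$. Taylor's formula gives

$$\mathbb E\left[(\psi^+)^{-\nu}\mathbf 1_E\right]\le\psi^{-\nu}-\nu\sigma^2\psi^{-\nu-1}\left(n-\tfrac92-2(\nu+1)+o(1)\right)\le\psi^{-\nu}.$$

In both cases, therefore, this expectation is at most $\psi^{-\nu}+(2\beta)^\nu$.

Start in $\{0<t<1/2,\ 1/4<\|u\|<1/2\}$. Freeze the process $\psi^{-\nu}$ at the first exit from the sets $\mathcal G_k$, and set it to zero if $E$ fails at any step up to that exit. At the end of outer iteration $k$, its expectation is at most

$$16^\nu+\sum_{i\le k}2^i(2\beta_i)^\nu=2^{k+o(k)}.$$

By Markov's inequality, a first exit through $\psi<r_k^2$ during outer iteration $k$, with moderate noise, has probability at most $2^{k+o(k)}\rho_k^{-\nu/5}$. This is summable because $b(n-7)>10$. □

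**Remark 5.1.** *The three failures have different causes. In* (H1) *the noise is too large, and the iterates gather where the nearly feasible region has the most volume. In* (H2) *it is too small to leave a spurious well. In* (H3) *the passage to better feasible points closes before the iterates find it.*

# 6 Final remarks

For analytic problems, the spurious wells of the augmented Lagrangian near the feasible set have polynomially vanishing depth. With the parameters (2) and (3), noisy gradient steps leave these wells, and the feasible limit points of bounded runs are almost surely local minimizers, with no constraint qualification.

The guarantee is asymptotic and provides no stopping test for local minimality. It also requires slow growth of the penalty in high dimension, which Theorem 5.1 shows to be unavoidable for this method. We do not know which classes of degenerate constraints allow a penalty growth rate independent of the dimension.

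# References

[1] Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Mathematical Programming **195**, 783–792 (2022)

[2] Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**(5), 627–641 (2011)

[3] Andreani, R., Haeser, G., Mito, L.M., Ramos, A., Secchin, L.D.: On the best achievable quality of limit points of augmented Lagrangian schemes. Numerical Algorithms **90**, 851–877 (2022)

[4] Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S.: A second-order sequential optimality condition associated to the convergence of optimization algorithms. IMA Journal of Numerical Analysis **37**(4), 1902–1929 (2017)

[5] Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: Strict constraint qualifications and sequential optimality conditions for constrained optimization. Mathematics of Operations Research **43**(3), 693–717 (2018)

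[6] Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM Journal on Optimization **20**(6), 3533–3554 (2010)

[7] Basu, S., Mohammad-Nezhad, A.: On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565 (2025)

[8] Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS **67**, 5–42 (1988)

[9] Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)

[10] Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM Journal on Optimization **17**(4), 1205–1223 (2007)

[11] Davis, D., Drusvyatskiy, D., Jiang, L.: Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832 (2021)

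[12] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal **84**(2), 497–540 (1996)

[13] Gelfand, S.B., Mitter, S.K.: Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM Journal on Control and Optimization **29**(5), 999–1018 (1991)

[14] Geman, D., Geman, S., Graffigne, C., Dong, P.: Boundary detection by constrained optimization. IEEE Transactions on Pattern Analysis and Machine Intelligence **12**(7), 609–628 (1990)

[15] Gould, N.I.M., Toint, Ph.L.: A note on the convergence of barrier algorithms to second-order necessary points. Mathematical Programming **85**, 433–438 (1999)

[16] Hajek, B.: Cooling schedules for optimal annealing. Mathematics of Operations Research **13**(2), 311–329 (1988)

[17] Holley, R.A., Kusuoka, S., Stroock, D.W.: Asymptotics of the spectral gap with applications to the theory of simulated annealing. Journal of Functional Analysis **83**(2), 333–347 (1989)

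[18] Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak-Lojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)

[19] Larsson, M.: Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840 (2026)

[20] Li, J.: Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298 (2026)

[21] Miclo, L.: Une étude des algorithmes de recuit simulé sous-admissibles. Annales de la Faculté des Sciences de Toulouse **4**(4), 819–877 (1995)

[22] Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability **18**(2), 698–712 (1990)

[23] Prado, R.W., Santos, S.A., Simões, L.E.A.: On the fulfillment of the complementary approximate Karush-Kuhn-Tucker conditions and algorithmic applications. Preprint, January 19 (2023)

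[24] Solis, F.J., Wets, R.J.-B.: Minimization by random search techniques. Mathematics of Operations Research **6**(1), 19–30 (1981)

[25] Zanella, G.: Informed proposals for local MCMC in discrete spaces. Journal of the American Statistical Association **115**(530), 852–865 (2020)

[26] Zhang, Y., Liang, P., Charikar, M.: A hitting time analysis of stochastic gradient Langevin dynamics. In: Proceedings of the Conference on Learning Theory, PMLR **65** (2017)
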